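# Exact k-means++ and k-means‖ Seedings in Doubly Logarithmic Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-means‖ algorithm finds provably good seedings for k-Means in a constant number of passes over the data. It ends, however, with $k$ sequential steps on a machine that stores all the sampled points. We ask how many rounds it needs when no machine can store $k$ points, and whether k-means++ itself needs more. We show that both algorithms can be run exactly in $\mathcal O(\log\log n)$ rounds on polynomially bounded integer data. This holds for every $k$ and for machines with memory $n^\sigma$, where $\sigma>0$ is any constant. On arbitrary data we obtain a prefix of a k-means++ run, with an additive error that decays geometrically in the number of passes. We also give a hard instance on which, under the 1-vs-2 cycles conjecture, neither algorithm can be simulated in $o(\log\log n)$ rounds, even up to constant total variation error.

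## 1. Introduction

Distributed clustering methods are usually designed for data sets that do not fit on one machine. When the number of clusters is large, the solution may not fit on one machine either. In this paper, we study the two standard seeding methods for k-Means in that regime.

The k-means++ seeding (Arthur & Vassilvitskii, 2007) draws $k$ centers one at a time, each from a distribution that depends on all earlier centers. For this reason it is commonly described as inherently sequential.

The k-means‖ algorithm (Bahmani et al., 2012) instead draws many points in each of a few passes. Bachem et al. (2017) prove that a constant number of passes gives a good solution, up to an additive error proportional to the variance of the data. Counting passes hides the last step, in which one machine collects the sampled points and runs k-means++ on them. If no machine is large enough for this, the $k$ dependent steps have to be distributed as well. Is k-means‖ still a constant-round algorithm? Is it any more parallel than k-means++?

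**Our contributions.** We show that k-means++ can be run exactly in $\mathcal O(\log\log n)$ rounds on machines with memory $n^\sigma$, for every $k$, when the coordinates are polynomially bounded integers. The total memory is within a factor $n^\sigma$ of the sequential running time. The same round bound follows for k-means‖ with a constant number of passes. For general data, $t$ passes with $\ell$ samples each take $\mathcal O(t\log\log n)$ rounds and lose at most $2(k/\ell)^t$ times the variance compared with k-means++.

We then prove that $o(\log\log n)$ rounds suffice for neither algorithm, assuming the 1-vs-2 cycles conjecture. Under this conjecture, both questions have a negative answer: the two algorithms have the same round complexity, of order $\log\log n$.

## 2. Background & related work

**k-Means clustering.** Let $\mathcal X\subset\mathbb R^d$ consist of $n\ge k$ distinct points with weights $w_x>0$. The quantization error of a set of centers $C$ is
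$$\phi(C)=\sum_{x\in\mathcal X}w_x\,\mathrm d(x,C)^2 .$$
Its minimum over sets of $k$ centers is $\phi_{\rm OPT}$, and its minimum over single centers is the variance $\operatorname{Var}(\mathcal X)$. We write $w(A)$ for the weight of $A\subseteq\mathcal X$ and $B(x,r)=\{y\in\mathcal X:\mathrm d(x,y)\le r\}$.

**k-means++ seeding.** The first center $c_1$ is drawn proportionally to $w_x$, so that $\mathbb E[\phi(\{c_1\})]=2\operatorname{Var}(\mathcal X)$. Each of the other $k-1$ centers is drawn by $D^2$-sampling: given the current centers $C$, the point $x$ has probability $w_x\mathrm d(x,C)^2/\phi(C)$. The resulting error $\phi_{++}$ satisfies $\mathbb E[\phi_{++}]\le5(\ln k+2)\phi_{\rm OPT}$ (Makarychev et al., 2020).

**k-means‖ seeding.** On unweighted data, the algorithm starts from one uniformly random point. In each of $t$ passes, it adds every point independently with probability $\min(1,\ell\,\mathrm d(x,C)^2/\phi(C))$. It then weights each sampled point by the number of data points nearest to it and runs k-means++ on this weighted set. For $\ell\ge k$, Bachem et al. (2017) bound the expected error by
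$$\mathcal O(\ln k)\Big(\phi_{\rm OPT}+\big(\tfrac{k}{e\ell}\big)^t\operatorname{Var}(\mathcal X)\Big).$$
Rozhoň (2020) and Makarychev et al. (2020) sharpen the analysis of the sampling passes.

**Model of computation.** We use the massively parallel computation model (Karloff et al., 2010). In a *round*, every machine computes locally and then sends and receives at most as many words as fit in its local memory. With local memory $N^\sigma$, sorting, prefix sums and batched table lookups on $N^{\mathcal O(1)}$ items take $\mathcal O(1)$ rounds and linear total memory (Goodrich et al., 2011). Constants may depend on $\sigma$. Statements about exact sampling allow a word to hold a real number. Corollary 1 also covers words of logarithmic length, which are the setting of the following conjecture.

The *1-vs-2 cycles conjecture* concerns polynomially many machines with memory $m^\sigma$, for any constant $\sigma<1$. It states that no randomized algorithm on such machines can distinguish one cycle of length $m$ from two cycles of length $m/2$ in $o(\log m)$ rounds (see Ghaffari et al., 2019; Czumaj et al., 2021).

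**Other related work.** The closest result is the exponential race algorithm of Makarychev et al. (2020). It reproduces k-means++ exactly in $\mathcal O(k/\ell+\log(\operatorname{Var}(\mathcal X)/\phi_{\rm OPT}))$ expected passes, and it resolves the candidates of each pass sequentially. We use their continuous-time view of $D^2$-sampling. Rejection sampling for k-means++ appears in Cohen-Addad et al. (2020), who suggest distributed algorithms as future work, and in Shah et al. (2025).

Other algorithms give constant-factor approximations on small machines. Cohen-Addad et al. (2025) need $\mathcal O(\log\log n\log\log\log n)$ rounds, and Czumaj et al. (2026) need only $\mathcal O(1)$. We do not improve on these approximation guarantees. Our subject is the output distribution of the two standard seedings, for which we know of no earlier sublogarithmic round bound on small machines.

Our acceptance rule is a directed form of the random greedy independent set, whose natural parallel version has logarithmic depth on graphs (Blelloch et al., 2012; Fischer & Noever, 2018). We borrow its lazy recursive evaluation from Nguyen & Onak (2008) and Yoshida et al. (2009). We also use neighborhood doubling (Lenzen & Wattenhofer, 2010) and a variant of the radii of Mettu & Plaxton (2003).

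## 3. Intuition and key results

This section states the results and explains the main idea. All proofs are in Section 4.

### 3.1. Running k-means++ in few rounds

A *proposal* $a=(x_a,s_a,r_a)$ consists of a data point, a time and a radius. Let $B(a)=B(x_a,r_a)$. We say that $b$ *blocks* $a$ if $s_b<s_a$ and $x_b\in B(a)$. The *acceptance rule* is:

> A proposal is accepted if and only if no accepted proposal blocks it.

By induction on time, the rule determines the status of every proposal.

**Algorithm 1** Seeding by proposals

```
Require: weighted data set (X, w), k, # passes t, oversampling factor ℓ
1: C ← one point, drawn proportionally to w
2: for i = 1, ..., t, as long as |C| < k, do
3:    T ← ℓ / φ(C)
4:    Draw Poisson(ℓ) independent proposals (x, s, r): x by D²-sampling,
      s uniform in (0, T], and r² uniform in (0, d(x,C)²)
5:    Apply the acceptance rule to these proposals
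6:    Append the accepted points to C in order of time, stopping at |C| = k
7: Return C
```

Every line except line 5 is easy to distribute. Our main result handles line 5.

**Theorem 1.** *Fix $\sigma\in(0,1)$. Let $t\in\mathbb N$, $\ell\ge k$ and $N\ge\max(n,d,\ell)$. The output $C$ of Algorithm 1 can be coupled with a run of k-means++ so that $C$ is a prefix of that run, and*
$$\mathbb E\big[\phi(C)\mathbf 1_{|C|<k}\big]\le2\Big(\frac k\ell\Big)^t\operatorname{Var}(\mathcal X).\tag{1}$$
*In particular, $\mathbb E[\phi(C)]\le\mathbb E[\phi_{++}]+2(k/\ell)^t\operatorname{Var}(\mathcal X)$. The algorithm has an implementation that, with probability $1-\mathcal O(t/N^3)$, uses $\mathcal O(t\log\log N)$ rounds, local memory $\mathcal O(N^\sigma)$ and total memory $\mathcal O((n+\ell)\ell dN^\sigma)$.*

On integer data, a constant number of passes removes the additive error with high probability.

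**Corollary 1.** *Fix $\sigma\in(0,1)$. Suppose that there are at most $n$ points, and that $d$, the weights and the coordinates are integers of magnitude $n^{\mathcal O(1)}$. Then k-means++ can be run exactly using, with probability $1-\mathcal O(n^{-3})$, $\mathcal O(\log\log n)$ rounds, local memory $\mathcal O(n^\sigma)$ and total memory $\mathcal O(nkd\cdot n^\sigma)$. With the same local memory and polynomial total memory, k-means‖ can be run in $\mathcal O(t+\log\log n)$ rounds. With words of $\mathcal O(\log n)$ bits, both statements hold up to any inverse polynomial total variation error.*

**Main idea.** To decide a proposal, we could examine its blockers in order of time, decide each recursively, and stop at the first accepted one. We would like to collect everything this recursion visits on one machine. The difficulty is that we do not know where it stops, and following all blockers may reach far too many proposals.

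We assign a *price* to each path of blockers. The price can be computed without knowing which proposals are accepted, and at most $4S^2$ paths of price at most $S$ leave any proposal. Our key result, Lemma 4, shows that the recursion only needs cheap paths within any time window whose endpoints differ by a small power of $N$. Cheap paths have logarithmic length, so doubling finds them all in $\mathcal O(\log\log N)$ rounds. A constant number of windows covers a pass.

Two consequences of the triangle inequality drive the proof. A proposal with an unusually large radius can almost always be rejected without recursion. Moreover, a region that receives many proposals of ordinary radius is exponentially unlikely to contain no accepted one.

**Comparison to previous results.** The bound of Bachem et al. (2017) has the same form as ours and a faster decay, $k/(e\ell)$ per pass. It relies on a machine that stores about $t\ell$ points. Theorem 1 needs no such machine, and its main term is exactly the error of k-means++. The constants in our round bound are large, and we make no claim of practical efficiency.

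### 3.2. A hard instance for both seedings

**Theorem 2.** *Assume the 1-vs-2 cycles conjecture and fix $\sigma<1$. Consider an algorithm on polynomially many machines with memory $n^\sigma$. Suppose that, for every $k$ and every unweighted set of $n$ points in $\{0,\dots,n^2\}^d$ with $d\le2n$, its output set is within total variation distance $1/4$ of that of k-means++. Then it does not run in $o(\log\log n)$ rounds. The same holds for k-means‖ with any $t\ge2$ and $\ell\ge2k$.*

The instance encodes many short paths. The events that the two ends of a path become centers are slightly correlated, so a faithful sample reveals which ends belong together. No component stability of the algorithm is assumed. The instance is high-dimensional, and we do not know whether fewer rounds suffice in low dimension.

## 4. Theoretical analysis

**Proof of Theorem 1.** We proceed in four steps. Lemma 1 identifies the output of Algorithm 1. Lemmas 2 and 3 bound the probability that a region receives no center. Lemma 4 bounds the prices of the paths that matter. Lemma 5 turns this into a parallel implementation of line 5.

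Throughout, we consider one pass that starts from centers $C$, and we write $D(x)=\mathrm d(x,C)$. Its proposals form a Poisson process $\Pi$ on $\{(x,s,r):0<s\le T,\ 0<r<D(x)\}$. The intensity $\mu$ is $w_x\,ds\,d(r^2)$ and has total mass $\ell$. Let $C_s$ consist of $C$ and all points accepted up to time $s$, without stopping at $k$ centers.

**Lemma 1.** *The output of Algorithm 1 is a prefix of a run of k-means++ and satisfies (1).*

*Proof.* A proposal $(x,s,r)$ is accepted exactly when $r<\mathrm d(x,C_{s-})$. Hence $C_s$ is the Markov process that adds each $x$ at rate $w_x\mathrm d(x,C_s)^2$, and its jumps are $D^2$-samples. The length of each pass is fixed when it starts. By the Markov property, the passes together form an initial segment of one run of this process. This gives the coupling.

The total jump rate is $\phi(C_s)$, and at most $k$ jumps start from a state with fewer than $k$ centers. Therefore
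$$\mathbb E\int_0^T\phi(C_s)\mathbf 1_{|C_s|<k}\,ds\le k .$$
The integrand is non-increasing, so $\mathbb E[\phi(C_T)\mathbf 1_{|C_T|<k}]\le k/T=(k/\ell)\phi(C)$. Iterating over the passes gives (1). ∎

We next define the *local radius*
$$\rho_s(x)=\min\Big(D(x),\ \min\{r>0: s\,r^2\,w(B(x,r))\ge1\}\Big).$$
The inner minimum exists by right-continuity. The local radius has four properties.

- **(R1)** $|\rho_s(x)-\rho_s(y)|\le\mathrm d(x,y)$.
- **(R2)** As $s$ grows, $\rho_s(x)$ does not increase and $s\rho_s(x)^2$ does not decrease.
- **(R3)** $s\rho_s(x)^2\,w(B(x,\rho_s(x)/2))\le1$.
- **(R4)** If $\rho_s(x)<D(x)$, then $s\rho_s(x)^2\,w(B(x,\rho_s(x)))\ge1$.

Indeed, suppose $r$ is feasible in the inner minimum for $(x,s)$. Then $r+\mathrm d(x,y)$ is feasible for $(y,s)$. Also, $r$ stays feasible at later times, and $r\sqrt{s/s'}$ is feasible for $(x,s')$ when $s'<s$. This gives (R1) and (R2). For (R3), let an infeasible $r$ increase to $\rho_s(x)$. Property (R4) holds by definition.

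A *deadline function* is a map $\tau:Y\to(0,T]$ on a set $Y\subseteq\mathcal X\setminus C$. Given such a function, we write for $y\in Y$
$$\rho_y=\rho_{\tau(y)}(y),\qquad u_y=\tau(y)\rho_y^2,\qquad \nu_y=w_yu_y,\qquad K_y=B(y,\rho_y/4),$$
and $\nu(U)=\sum_{y\in U}\nu_y$. Thus $\nu_y$ is the expected number of proposals at $y$ before its deadline with radius below $\rho_y$. A center in $K_y$ may block most of them, and one center may lie in sets $K_y$ of many different scales. Lemma 2 shows that this effect is small on average. It is in the spirit of the inequality of John & Nirenberg (1961).

**Lemma 2.** *Fix a deadline function and $0<\lambda\le1/2$. For each $c\in\mathcal X$, let $U(c)\subseteq\{y\in Y:c\in K_y\}$. Let $f_c,g_y\ge0$ satisfy $f_c\le g_y$ whenever $y\in U(c)$. Then*
$$\sum_{c\in\mathcal X}w_cf_c\big(e^{\lambda\nu(U(c))}-1\big)\le2\lambda\sum_{y\in Y}w_yg_y .$$

*Proof.* Let $\preceq$ order $Y$ by increasing $\rho_y$, with ties broken arbitrarily. Define
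$$\Psi_y(c)=\exp\Big(\lambda\sum_{z\preceq y:\ c\in K_z}\nu_z\Big),\qquad G_y=u_y\sum_{c\in K_y}w_c\Psi_y(c).$$
Consider any $U\subseteq\{y:c\in K_y\}$. Adding its elements in the order $\preceq$ and using $e^{p+q}-e^p\le qe^{p+q}$, we get
$$e^{\lambda\nu(U)}-1\le\lambda\sum_{y\in U}\nu_y\Psi_y(c).\tag{2}$$
We apply (2) to $U=\{z\preceq y:c\in K_z\}$, multiply by $u_yw_c$ and sum over $c\in K_y$. This gives
$$G_y\le u_yw(K_y)+\lambda u_y\sum_{z\preceq y:\ K_z\cap K_y\ne\emptyset}w_zG_z .$$
Every $z$ in the last sum lies in $B(y,\rho_y/2)$. By (R3), $G_y\le1+\lambda\max_zG_z$, and hence $\max_yG_y\le2$. A second application of (2) now bounds the left side of the claim by
$$\lambda\sum_{y\in Y}g_y\nu_y\sum_{c\in K_y}w_c\Psi_y(c)=\lambda\sum_{y\in Y}w_yg_yG_y\le2\lambda\sum_{y\in Y}w_yg_y .\qquad∎$$

Lemma 3 bounds the probability that all points miss their deadlines. It allows extra proposals, because we will later condition on a path.

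**Lemma 3.** *Fix a deadline function and a finite set $P$ of proposals with distinct times. Apply the acceptance rule to $\Pi\cup P$. Let $Y'$ be the set of $y\in Y$ for which some $b\in P$ has $s_b<\tau(y)$ and $x_b\in K_y$. Then*
$$\mathbb P\big[\text{no }y\in Y\text{ is accepted before time }\tau(y)\big]\le e^{-\nu(Y\setminus Y')/24}.$$

*Proof.* Removing $Y'$ from $Y$ only enlarges the event, so assume $Y'=\emptyset$. Let $\lambda=1/24$ and $D_s(x)=\mathrm d(x,C_s)$, where $C_s$ now refers to $\Pi\cup P$. Call $y$ *open* at time $s$ if $s<\tau(y)$ and $D_s(y)>\rho_y/4$. All of $Y$ is open at time $0$, since $0<\rho_y\le D(y)$.

Give $y$ the credit $w_y\rho_y^2s$ while it is open, and the credit $\nu_y$ afterwards. Let $Z_s=0$ if, by time $s$, some $y$ has been accepted before its deadline. Otherwise let $Z_s=\exp(\lambda\cdot\text{total credit})$. Then $Z_0=1$, and $Z_T=e^{\lambda\nu(Y)}$ on the event in the claim. It suffices to show that the bounded process $Z$ is a supermartingale.

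Proposals from $P$ never close an open point, so they cannot increase $Z$. Let $H=\sum_{y\text{ open}}w_yD_s(y)^2$. The drift of $Z$, divided by $Z$, is bounded by the sum of three terms.

1. The continuous growth of the credits contributes $\lambda\sum_{y\text{ open}}w_y\rho_y^2\le16\lambda H$.
2. Open points are accepted at total rate $H$, which sets $Z$ to zero. This contributes $-H$.
3. Any other point $c$ is accepted at rate $w_cD_s(c)^2$. This multiplies $Z$ by at most $e^{\lambda\nu(U(c))}$, where $U(c)=\{y\text{ open}:c\in K_y\}$. For $y\in U(c)$ we have $D_s(c)\le D_s(y)+\rho_y/4\le2D_s(y)$. Lemma 2 with $f_c=D_s(c)^2$ and $g_y=4D_s(y)^2\mathbf 1_{y\text{ open}}$ bounds the total contribution by $8\lambda H$.

The sum is at most $(24\lambda-1)H=0$. ∎

We now define the paths and their prices. A proposal $a$ is *dominated* if an earlier proposal $b$ satisfies $\mathrm d(x_a,x_b)+r_b\le r_a$. A dominated proposal is rejected: either $b$ is accepted and blocks $a$, or the accepted proposal that blocks $b$ also blocks $a$. The *level* of $a$ is the positive integer $\kappa(a)=\lceil r_a^2/\rho_{s_a}(x_a)^2\rceil$.

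A *chain* with $m\ge0$ steps is a sequence of proposals $a_i=(x_i,s_i,r_i)$, $0\le i\le m$, such that $s_0>\dots>s_m$ and
$$x_i\in Y_i:=B(a_{i-1})\setminus\big(B(a_0)\cup\dots\cup B(a_{i-2})\big)\qquad(1\le i\le m).$$
Let $\kappa_i=\kappa(a_i)$. Let $J_i\ge1$ be the number of proposals, dominated or not, with point in $Y_i$, time in $[s_i,s_{i-1})$ and level $\kappa_i$. The *price* of the chain is $\prod_{i=1}^m2\kappa_iJ_i$.

Given $\Pi$, a chain is determined by $a_0$ and the pairs $(\kappa_i,J_i)$. The sum of $\text{price}^{-2}$ over the chains that start at $a_0$ is therefore at most $\sum_m\big((\pi^2/6)^2/4\big)^m<4$. Consequently,
$$\text{at most }4S^2\text{ chains of price at most }S\text{ start at }a_0.\tag{3}$$
Each of them has at most $\log_2S$ steps.

A chain is *essential* if none of its proposals is dominated and, for each $i\ge1$, no accepted proposal earlier than $a_i$ blocks $a_{i-1}$. Every contiguous part of an essential chain is an essential chain.

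**Lemma 4.** *For every $\theta\ge1$ there is a constant $A=A(\theta)$ with the following property. For every time window $I=(s,e^Ls]$ with $s,L>0$,*
$$\mathbb E\Big[\sum_{\text{essential chains with all times in }I}\text{price}^{\,\theta}\Big]\le\ell\,e^{AL}.$$

*Proof.* We use the multivariate Mecke equation (Last & Penrose, 2017, Theorem 4.4). It states that, for $f\ge0$, the expected sum of $f(a_0,\dots,a_m;\Pi)$ over tuples of distinct points of $\Pi$ equals
$$\int\mathbb E\big[f(a_0,\dots,a_m;\Pi\cup\{a_0,\dots,a_m\})\big]\,d\mu^{m+1}.$$
So fix a chain $a_0,\dots,a_m$ in $I$ and add it to $\Pi$. The sets $Y_i$ are disjoint. On their union $Y$, define the deadline function $\tau(y)=s_i$ for $y\in Y_i$. We make three estimates.

*Accepted proposals.* For $c\in Y$, let
$$U(c)=\{y\in Y:\tau(y)>\tau(c),\ c\in K_y\},\qquad h(c)=\nu(U(c)).$$
If the chain is essential, no point of $Y$ is accepted before its deadline. Apply Lemma 3 with $P=\{a_0,\dots,a_m\}$. Since $a_0$ is later than all deadlines and $\tau(x_i)=s_i$, we have $Y'\subseteq\bigcup_{i\ge1}U(x_i)$. Hence
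$$\mathbb P[\text{essential}]\le\exp\Big(-\frac1{24}\Big(\nu(Y)-\sum_{i=1}^mh(x_i)\Big)\Big).\tag{4}$$

*Levels.* Suppose $\kappa_i\ge17$. Then $\rho_i:=\rho_{s_i}(x_i)<r_i/4$, and in particular $\rho_i<D(x_i)$. Define
$$R_i=\{(y,s',r):y\in B(x_i,\rho_i),\ 0<s'<s_i,\ r_i/4<r\le3r_i/4\}.$$
All these triples are possible proposals, because $D(y)\ge D(x_i)-\rho_i>3r_i/4$. Each of them would dominate $a_i$. By (R4),
$$\mu(R_i)\ge\frac{r_i^2}{2\rho_i^2}\ge\frac{\kappa_i-1}2 .$$

Let $j\ge i+2$ with $\kappa_j\ge17$. If $B(x_i,\rho_i)$ and $B(x_j,\rho_j)$ intersect, the chain condition gives $r_i<\mathrm d(x_i,x_j)\le(r_i+r_j)/4$. Then $r_j>3r_i$, and the radius ranges of $R_i$ and $R_j$ are disjoint. In every case $R_i\cap R_j=\emptyset$, so no triple lies in more than two of the regions. An essential chain requires that $\Pi$ miss all of them. Therefore
$$\mathbb P[\text{essential}]\le\exp\Big(-\sum_{i\ge1:\ \kappa_i\ge17}\frac{\kappa_i-1}4\Big)\le\prod_{i=1}^me^{4-\kappa_i/4}.\tag{5}$$

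*Counts.* The variables $J_i-1$ count points of $\Pi$ in disjoint time intervals, so they are independent Poisson variables. Proposals of a given level arrive at $y$ at rate at most $w_y\rho_{s'}(y)^2$ at time $s'$. By (R2), the mean of $J_i-1$ is at most $(s_{i-1}/s_i)\,\nu(Y_i)$. A Poisson variable $Q$ with mean $q$ satisfies $\mathbb E[(1+Q)^{3\theta}]^{1/3}\le c_\theta(1+q)^\theta$ for a constant $c_\theta$. Since $\prod_is_{i-1}/s_i\le e^L$,
$$\mathbb E\Big[\prod_{i=1}^mJ_i^{3\theta}\Big]^{1/3}\le e^{\theta L}\prod_{i=1}^mc_\theta\,(1+\nu(Y_i))^\theta .\tag{6}$$

*Combining the estimates.* Let $\lambda=1/72$ and
$$F_i=\sum_{c\in Y_i}\nu_ce^{\lambda h(c)}\ \ge\ \nu(Y_i).$$
For $y\in U(c)$, properties (R2) and (R1) give
$$u_c\le\tau(y)\rho_{\tau(y)}(c)^2\le\tau(y)(5\rho_y/4)^2\le2u_y .$$
We apply Lemma 2 with $f_c=u_c$ and $g_y=2u_y$, taking $f_c=0$ and $U(c)=\emptyset$ outside $Y$. It yields
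$$\sum_{i=1}^mF_i\le(1+4\lambda)\nu(Y)\le2\nu(Y).\tag{7}$$
By Hölder's inequality,
$$\mathbb E\Big[\mathbf 1_{\text{essential}}\prod_iJ_i^\theta\Big]\le\mathbb P[\text{essential}]^{1/3}\,\mathbb P[\text{essential}]^{1/3}\,\mathbb E\Big[\prod_iJ_i^{3\theta}\Big]^{1/3}.$$
Bounding the three factors by (4), (5) and (6), and then using (7), we obtain
$$\mathbb E\big[\mathbf 1_{\text{essential}}\,\text{price}^{\,\theta}\big]\le e^{\theta L}\prod_{i=1}^m\Gamma_i,$$
where
$$\Gamma_i=c_\theta\,(2\kappa_i)^\theta e^{4/3-\kappa_i/12}\,(1+F_i)^\theta e^{-\lambda F_i/2}\,e^{\lambda h(x_i)}.$$

*Integration.* The number $F_i$ and the restriction of $h$ to $Y_i$ depend only on $a_0,\dots,a_{i-1}$ and $s_i$. For a given point $x\in Y_i$ and a given level, the intensity of $a_i$ is at most $w_x\rho_{s_i}(x)^2\,ds_i=\nu_x\,ds_i/s_i$. Integrating $\Gamma_i$ over $x_i$ and $r_i$ thus gives at most $A'\,ds_i/s_i$, where
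$$A'=c_\theta\sum_{\kappa\ge1}(2\kappa)^\theta e^{4/3-\kappa/12}\cdot\sup_{F\ge0}F(1+F)^\theta e^{-\lambda F/2}<\infty .$$
We fix the times and do this for $i=m,m-1,\dots,1$. The integral of $\prod_ids_i/s_i$ over decreasing sequences in $I$ is at most $L^m/m!$, and the integral over $a_0$ is at most $\ell$. Summing over $m$ proves the claim with $A=\theta+A'$. ∎

We can now implement line 5. We may assume that $N$ exceeds a constant depending on $\sigma$. Set
$$S=N^{\sigma/5},\qquad\theta=25/\sigma,\qquad L=\frac{\ln N}{A(\theta)} .$$
Since $\ell\le N$, at most $\lceil A(\theta)\rceil$ consecutive windows of the form $(s,e^Ls]$ cover $(T/\ell,T]$.

**Algorithm 2** Parallel acceptance

```
Require: the proposals of one pass
 1: Compute the levels, the blocking relation and the dominated proposals
 2: Decide the proposals with time at most T/ℓ on one machine
 3: for each window I, in order of time, do
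 4:    Reject the proposals in I that are dominated or are blocked by an
       accepted proposal before I. Call the others live
 5:    P ← all chains of live proposals with at most one step and price ≤ S
 6:    repeat ⌈log₂ log₂ S⌉ times
 7:       P ← all chains of price ≤ S obtained by joining two members of P,
          where the second starts at the end of the first
 8:    for each live a, in parallel, do
 9:       V(a) ← the ends of the members of P that start at a
10:       Give a the status it gets from the acceptance rule on V(a) alone
11: Check that the statuses satisfy the acceptance rule on all proposals.
    If they do not, decide all proposals one at a time
```

If more than $S$ proposals fall under line 2, we also decide all proposals one at a time.

**Lemma 5.** *Algorithm 2 always returns the correct statuses. With probability $1-\mathcal O(N^{-3})$, it uses $\mathcal O(\log\log N)$ rounds and the memory stated in Theorem 1.*

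*Proof.* The acceptance rule has a unique solution, so line 11 guarantees correctness.

By Lemma 4 and Markov's inequality, a given window contains an essential chain of price above $S$ with probability at most $\ell e^{AL}S^{-\theta}\le N^{-3}$. The number of proposals in line 2 is Poisson with mean $1$, and $p=|\Pi|$ is Poisson with mean $\ell$. So, with probability $1-\mathcal O(N^{-3})$, no window contains such a chain, line 2 handles at most $S$ proposals, and $p=\mathcal O(\ell+\log N)$. We work on this event.

*The check succeeds.* Consider a window, and assume that all earlier statuses are correct. Then line 4 is correct, and all accepted proposals in the window are live. For live $a$ and $b$, call $b$ a *child* of $a$ if $b$ blocks $a$ and no accepted proposal earlier than $b$ blocks $a$. Let $Q(a)$ consist of $a$ and its descendants.

For $b\in Q(a)$, take a shortest sequence $a=a_0,\dots,a_m=b$ in which each term is a child of the previous one. If $x_i\in B(a_j)$ for some $j\le i-2$, then $s_i<s_{j+1}$ shows that $a_i$ is a child of $a_j$. This contradicts minimality. The sequence is therefore an essential chain. It has at most $\log_2S$ steps, and all its contiguous parts have price at most $S$. By induction, after $q$ executions of line 7, the set $P$ contains all its contiguous parts with at most $2^q$ steps. Hence $Q(a)\subseteq V(a)$.

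We show by induction on time that the rule on $V(a)$ gives the true status of every $b\in Q(a)$.

- If $b$ is truly rejected, its earliest accepted blocker lies in the window, because $b$ is live. This blocker is a child of $b$, so it is also accepted on $V(a)$. Thus $b$ is rejected on $V(a)$.
- If $b$ is truly accepted, every live blocker of $b$ is truly rejected and is a child of $b$. All these blockers are rejected on $V(a)$, so $b$ is accepted on $V(a)$.

In particular, $a$ receives its true status.

*Resources.* We compute the distances between all proposals and all data points in $\mathcal O(1)$ rounds and total memory $\mathcal O(npd)$. Sorting and prefix sums then give the local radii, and hence everything in line 1.

By (3), each execution of line 7 considers at most $16pS^4$ joined sequences, each of length $\mathcal O(\log N)$. For each sequence, we test the chain condition and recompute the price by comparing it with all $p$ proposals. This amounts to $\mathcal O(p^2S^4\log N)$ table lookups and additions, which take $\mathcal O(1)$ rounds. Line 5 is handled in the same way.

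In line 10, the set $V(a)$ has at most $4S^2$ elements. Its times and blocking relation occupy $\mathcal O(S^4)=\mathcal O(N^\sigma)$ words, and so fit on one machine. There are $\mathcal O(1)$ windows, each taking $\mathcal O(\log\log N)$ rounds. The total memory is $\mathcal O(npd+p^2S^4\log N)=\mathcal O((n+\ell)\ell dN^\sigma)$. ∎

*Proof of Theorem 1.* Lemma 1 gives the coupling and (1). On the event $|C|=k$ we have $\phi(C)=\phi_{++}$, which gives the bound on $\mathbb E[\phi(C)]$. Line 5 of Algorithm 1 is covered by Lemma 5. The other lines need only the distances from the data to at most $k$ centers, prefix sums and sorting. They take $\mathcal O(1)$ rounds per pass. ∎

*Proof of Corollary 1.* Take $\ell=kn^{\sigma/4}$ and $N=\max(n,d,\ell)=n^{\mathcal O(1)}$. Apply Theorem 1 with a constant $\sigma'$ such that $N^{\sigma'}\le n^{\sigma/2}$. This gives the stated memory bounds. Continue the passes until $|C|=k$, so that the output is exactly that of k-means++.

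By integrality, $|C|<k$ implies $\phi(C)\ge1$. Hence, by (1), more than $t$ passes are needed with probability at most $2n^{-\sigma t/4}\operatorname{Var}(\mathcal X)$. Since $\operatorname{Var}(\mathcal X)=n^{\mathcal O(1)}$, this is below $n^{-3}$ for a constant $t$.

Each pass of k-means‖ takes $\mathcal O(1)$ rounds, as does the computation of its weights. Its last step is k-means++ on at most $n$ integer points with integer weights, to which the first part applies.

It remains to consider finite precision. All randomness can be generated from independent uniform variables on $[0,1]$. These include $s_a/T$ and $r_a^2/D(x_a)^2$ for each proposal. Every branch that depends on a real number compares one such variable with a threshold independent of it. With high probability there are polynomially many comparisons, since the levels are at most $\lceil\ell\,w(\mathcal X)\rceil$.

For any constant $c$, there is thus a constant $c'$ such that, with probability $1-n^{-c}$, no variable is within $n^{-c'}$ of its thresholds or of zero. The thresholds can be computed to this accuracy from $\mathcal O(\log n)$ bits, using (R2) for the local radii. On this event, the computation with short words takes the same branches. ∎

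**Proof of Theorem 2.** We use the following process on a disjoint union of paths. All vertices are vacant at time $0$. A vacant vertex becomes occupied at rate $2$ if all its neighbors are vacant, and at rate $1$ otherwise. Lemma 6 shows that the two ends of a path are correlated. Its proof uses the vacancy equations familiar from cooperative sequential adsorption (Evans, 1993).

**Lemma 6.** *On the path $0,1,\dots,j$ with $j\ge1$, let $p_1(s)$ be the probability that both ends are vacant at time $s$. Let $p_2(s)$ be the product of their two vacancy probabilities. For $s=1/(8(j+3)!)$,*
$$|p_1(s)-p_2(s)|\ge\gamma_j:=\frac{(2s)^{j+1}}{2(j+1)!}.$$

*Proof.* Let $q_U(s)$ be the probability that a vertex set $U$ is entirely vacant, and let $\mathcal N(i)$ be the set of neighbors of $i$. Then
$$q_U'=-\sum_{i\in U}\big(q_U+q_{U\cup\mathcal N(i)}\big),\qquad q_U(0)=1 .$$
A *move* picks a vertex $i$ of the current set and either keeps the set or adds $\mathcal N(i)$. A set $U$ thus has $2|U|$ moves. If $H_p(U)$ is the number of sequences of $p$ moves from $U$, then
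$$q_U(s)=\sum_{p\ge0}\frac{(-s)^p}{p!}H_p(U).$$

For $p_1$, we start from the two ends of one path. For $p_2$, we start from vertex $0$ of one path and vertex $j$ of another. In both systems, the current set is the union of a prefix $[0,a]$ and a suffix $[j-b,j]$, and initially $a=b=0$. Each move adds at most one vertex, so $H_p\le2^p(p+1)!$.

While $a+b<j$, the moves of the two systems correspond one to one. Exactly two of them increase $a+b$ by one, and the others leave it unchanged. So the counts $H_p$ agree for $p\le j$. After $j$ moves, corresponding sets have equal sizes, except for the $2^j$ sequences that reach $a+b=j$. For these, the sizes are $j+1$ and $j+2$. The two counts $H_{j+1}$ therefore differ by $2^{j+1}$, and
$$|p_1(s)-p_2(s)|\ge\frac{(2s)^{j+1}}{(j+1)!}-\sum_{p\ge j+2}(p+1)(2s)^p\ge\frac{(2s)^{j+1}}{(j+1)!}-2(j+3)(2s)^{j+2}\ge\gamma_j .\qquad∎$$

Now suppose that a sampler as in Theorem 2 runs in $o(\log\log n)$ rounds. Let $\pi$ be a permutation of $M$ elements, let $g=\lceil(\ln M)^{1/3}\rceil$, and let $1\le j\le g$. We first show how to compute $\pi^j$ in $o(\log\log M)$ rounds. Note that $\gamma_j=M^{-o(1)}$.

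*The data set.* Choose a constant $\beta>0$ with $(1+\beta)\sigma<1$, and let $R=\lceil M^\beta\rceil$. For $a\in[M]$, $0\le i\le j$ and $c\in[R]$, create the *core point*
$$z(a,i,c)=e_{a,i,c}+e_{\pi(a),i+1,c},$$
where the $e$'s are distinct standard basis vectors. The $n_0=MR(j+1)$ core points form disjoint paths $z(a,0,c),\dots,z(\pi^j(a),j,c)$. Two core points have squared distance $2$ if they are neighbors on a path, and $4$ otherwise.

Add $n_0$ *far points*, each equal to $n_0^2$ times a new basis vector. Then $n=2n_0$ and $d\le2n$. The data set can be built in $\mathcal O(1)$ rounds, and $n^\sigma=M^{(1+\beta)\sigma+o(1)}$.

Let $W(s')$ be the occupied set at time $s'$ for the process on the core paths. With $s$ as in Lemma 6, set $k_0=\lceil\mathbb E|W(s)|\rceil$ and $k=n_0+k_0$.

*The two seedings agree.* Let $t\ge2$ and $\ell\ge2k\ge n$. In the first pass of k-means‖, every unchosen far point has the largest distance to the first center. It is therefore sampled with probability one. In the second pass, at most $n_0$ points remain, and their squared distances differ by a factor of at most $2$. They too are sampled with probability one. So k-means‖ runs k-means++ on the whole data set with unit weights, and it suffices to consider k-means++.

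*The chosen core points.* By symmetry, the first core point chosen by k-means++ is uniform. After that, far centers do not affect the distances of core points. The core points are thus chosen in the same random order in which $W$ occupies them, and we couple the two.

While a core center exists and a far point is unchosen, each step picks a core point with probability at most $4n_0/n_0^4$. With probability $1-o(1)$, the output therefore consists of all far points and the first $k_0$ core points.

Let $\eta=\gamma_j/20<s$. For $s'\le2s$, the derivative of $\mathbb E|W(s')|$ is at least $n_0e^{-2s'}\ge n_0/2$. Different paths are independent, so $|W(s')|$ has variance at most $n_0(j+1)$. By Chebyshev's inequality, with probability $1-o(1)$ the chosen core points contain $W(s-\eta)$ and are contained in $W(s+\eta)$.

*Reading off $\pi^j$.* For $a,b\in[M]$, let $F(a,b)$ be the fraction of $c\in[R]$ for which neither $z(a,0,c)$ nor $z(b,j,c)$ is chosen. The same fraction computed from $W(s')$ is an average of $R$ independent indicators. Its mean is $p_1(s')$ if $b=\pi^j(a)$, and $p_2(s')$ otherwise.

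Since $R\eta^2=M^{\beta-o(1)}$, Hoeffding's inequality shows that, with probability $1-o(1)$, all these fractions at $s'=s\pm\eta$ are within $\eta$ of their means. Both $p_1$ and $p_2$ are $4$-Lipschitz. Hence every $F(a,b)$ is within $5\eta=\gamma_j/4$ of the appropriate value $p_1(s)$ or $p_2(s)$. These two values depend only on $j$ and can be computed locally. By Lemma 6, the nearer of them reveals whether $b=\pi^j(a)$.

With the approximate sampler in place of k-means++, all answers are correct with probability at least $3/4-o(1)$. A majority vote over $\mathcal O(\log M)$ parallel runs reduces the error probability to $M^{-3}$.

*Counting cycles.* We finish with accelerated pointer jumping, a standard device in such reductions (compare Ghaffari et al., 2019). Given one or two cycles on $m$ vertices, let $\pi$ act on the $M=2m$ directed edges. It maps $(u,v)$ to $(v,u')$, where $u'$ is the other neighbor of $v$. Each cycle of the graph gives two cycles of $\pi$.

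We maintain $\pi_i=\pi^{g^i}$ and the labels $\Lambda_i(a)=\min\{\pi^q(a):0\le q<g^i\}$. In one phase, we compute $\pi_i^j$ for all $j\le g$ in parallel, and set
$$\pi_{i+1}=\pi_i^g,\qquad\Lambda_{i+1}(a)=\min_{0\le j<g}\Lambda_i\big(\pi_i^j(a)\big).$$
After $\lceil\log_gM\rceil=\mathcal O(\log m/\log\log m)$ phases, the number of distinct labels equals the number of cycles of $\pi$. Each phase takes $o(\log\log m)$ rounds. With high probability, we have thus distinguished one cycle from two in $o(\log m)$ rounds, using polynomially many machines with memory $m^{\sigma''}$ for a constant $\sigma''<1$. This contradicts the conjecture. ∎
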